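# Accelerated Maximization of Nonsmooth Concave Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of concave over modular functions (SCMs) and deep submodular functions (DSFs) can be maximized by optimizing a concave extension with backpropagation and then rounding. These extensions are often nonsmooth, and general nonsmooth concave maximization requires $\Omega(\varepsilon^{-2})$ supergradient queries in high dimension. We show that diminishing returns remove this barrier. For every monotone concave submodular function, under a knapsack or an arbitrary matroid constraint, a deterministic algorithm finds a $(1-\varepsilon)$-optimal fractional point with $\tilde O(\varepsilon^{-3/2})$ queries, made in $\tilde O(\varepsilon^{-1})$ parallel rounds. The hidden factors are polylogarithmic in $n/\varepsilon$ and do not depend on weights, activations or depth. The number of rounds is optimal up to these factors, already for two-layer DSFs. We also prove that the class requires $\tilde\Omega(\varepsilon^{-6/5})$ queries. Its query exponent therefore lies strictly between 1 and 2, and batching queries gives a provable polynomial speedup.

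## 1 Introduction

Submodular functions model coverage and diversity in many subset selection tasks. Under a cardinality constraint, the greedy algorithm achieves the ratio $1-1/e$ (Nemhauser et al., 1978). Objectives with a concave extension admit another approach, which is to solve the concave relaxation and round. This approach was developed for coverage functions (Karimi et al., 2017) and DSFs (Dolhansky & Bilmes, 2016; Bai et al., 2018). It can give ratios above $1-1/e$ (Barman et al., 2021). Its main cost is the number of supergradient computations.

Existing ways to reduce this cost fall into three groups. The first assumes smoothness. Lv et al. (2026) obtain $O(\sqrt{n/\varepsilon})$ iterations for SCMs with a Lipschitz gradient. They also observe acceleration on coverage functions, which their theorem does not cover. The second group uses the explicit form of the objective. Fahrbach et al. (2026) apply the smoothing of Nesterov (2005) to concave coverage, and width-independent solvers for positive linear programs work with the constraint matrix (Luby & Nisan, 1993; Allen-Zhu & Orecchia, 2019; Diakonikolas & Kornowski, 2026). The third group smooths a black-box function by random perturbations, at a cost polynomial in the dimension (Duchi et al., 2012). For general nonsmooth functions in high dimension, $\Omega(\varepsilon^{-2})$ rounds are necessary (Nemirovski & Yudin, 1983; Diakonikolas & Guzmán, 2019).

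Table 1: Cost of a $(1-\varepsilon)$-optimal point of the concave relaxation. The bound marked † also depends on the Lipschitz constant of the gradient.

| Method | Objective | Constraint | Rounds | Queries |
|---|---|---|---|---|
| Bai et al. (2018) | DSF | Matroid | $O(n^2/\varepsilon^2)$ | same |
| Lv et al. (2026) | Smooth SCM | Cardinality, knapsack, partition | $O(\sqrt{n/\varepsilon})$ † | same |
| Fahrbach et al. (2026) | Explicit concave coverage | Cardinality | $\tilde O(n/\varepsilon)$ | same |
| **Theorem 1** | Any concave submodular | Matroid, knapsack | $\tilde O(\varepsilon^{-1})$ | $\tilde O(\varepsilon^{-3/2})$ |
| **Theorems 2 and 3** | Concave submodular | Cardinality | $\Omega(\varepsilon^{-1})$ | $\tilde\Omega(\varepsilon^{-6/5})$ |

In this work, we prove that acceleration needs neither smoothness nor an explicit formula. The Hessian of a concave submodular function has nonpositive entries, so its product with a single positive vector controls the whole matrix. Averaging along one ray therefore smooths the function in every direction. This yields smoothness relative to entropy, which alone does not permit acceleration (Aguirre & Ostrovskii, 2026). We use the sign pattern a second time, along the direction in which the iterates move.

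The ascent scheme builds on optimistic online learning (Rakhlin & Sridharan, 2013), its use for acceleration (Wang & Abernethy, 2018; Cutkosky, 2019), and fixed-share updates (Herbster & Warmuth, 1998). Our results are theoretical, and we have not optimized constants or logarithms. The exact query exponent in $[6/5,3/2]$ remains open.

## 2 Background and Problem Setup

Let $\mathcal N=\{1,\dots,n\}$ and $x(S)=\sum_{j\in S}x_j$. Products, quotients, scalar functions and inequalities of vectors are taken coordinatewise.

**Definition 1.** A function $F:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ is *concave submodular* if it is continuous, nondecreasing and concave, and
$$F(x+d)-F(x)\ge F(y+d)-F(y)\qquad\text{whenever }x\le y,\ d\ge0. \tag{1}$$

This class contains the nonnegative linear functions. It is closed under sums and under composition with continuous, nonnegative, nondecreasing concave activations. It therefore contains the extension $\sum_i\phi_i(m_i(x))$ of an SCM with such activations, and the extensions of DSFs, which nest this construction. A function given on $[0,1]^n$ is extended by $F(x\wedge\mathbf 1)$.

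A *query* at $x>0$ returns $F(x)$ and an arbitrary supergradient. A *round* is a batch of queries chosen before any of them is answered. We count only these queries. The other steps use real arithmetic and submodular minimization involving the constraint alone.

The goal is to approximate
$$\mathrm{OPT}=\max_{x\in P}F(x),\qquad P=\{x\ge0:\ x(S)\le\rho(S)\ \ \forall S\subseteq\mathcal N\},$$
where $\rho$ is monotone and submodular, $\rho(\emptyset)=0$, and $\rho(\{j\})\ge1$ for all $j$. Write $R=\rho(\mathcal N)$. Loopless matroids have this form with $R\le n$.

A knapsack with costs $\omega_j\le B$ also fits. Raise every cost below $\varepsilon B/n$ to that value, which reduces OPT by a factor of at most $1+\varepsilon$. Choose units so that $B=n/\varepsilon$. In the variables $\omega_jx_j$, the relaxation is $P$ with $\rho(S)=\min\{\omega(S),B\}$.

## 3 Optimization for Concave Submodular Maximization

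The algorithm improves a feasible point in epochs. Each epoch (i) replaces the constraint by a penalty, (ii) smooths the penalized objective along a ray, and (iii) runs an accelerated multiplicative ascent.

We first normalize. The point $\bar x=\mathbf 1/n$ lies in $P$. Unless $F\equiv0$, scale $F$ so that $F(\bar x)=1$. Then replace $F(x)$ by $F(\varepsilon\bar x+(1-\varepsilon)x)$. This loses a factor $1-\varepsilon$, which is absorbed by halving $\varepsilon$. Concavity gives $1\le\mathrm{OPT}\le nR$. By (1), all returned supergradients now lie in $[0,\Gamma]^n$, where $\Gamma=n/\varepsilon$.

Let $\mu=(\varepsilon/(2nR))^{c_0}$ and $L=\ln(1/\mu)$, and set
$$p=\lceil40L\rceil,\quad \delta=\frac1{5p},\quad \alpha=\frac\delta{40},\quad \frac1\kappa=\Big\lceil\frac{6L}\alpha\Big\rceil,\quad T=\Big\lceil\frac{10^6Lp^2}{\varepsilon}\Big\rceil,\quad N=\frac T\delta,\quad \zeta=\frac1{\sqrt N}.$$
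The absolute constant $c_0$ is large enough that $n,R,\Gamma,N\le\mu^{-1/10}$.

**Exact Penalty.** Let $x\in P$ be the input of an epoch, and let $a$ be the supergradient returned at $x/4$. We keep half of $x$ and optimize $G(y)=F((x+y)/2)$. Violations will be repaired by discarding part of the retained half, at a cost of at most $a_j$ per unit of coordinate $j$. Define
$$\operatorname{ex}(z)=\max_{S}\{z(S)-\rho(S)\},\qquad z^\theta(y)=\frac y2+\frac x4+\frac{x\,\mathbf 1_{\{a>\theta\}}}4,$$
$$C_1(y)=\int_0^\Gamma\operatorname{ex}(z^\theta(y))\,d\theta,\qquad C_2(y)=\mu^2\int_0^\infty\operatorname{ex}(y/\lambda)\,\lambda^{p-1}d\lambda.$$
Here $C_1$ is the cost of the repair. The term $C_2$ is a barrier based on the principal partition of $P$ (Fujishige, 1980). Put $C=C_1+C_2$ and $\Phi=G-C$.

**Lemma 1.** *The function $C$ is convex, $C(0)=0$, and $C$ has a subgradient $c(y)\ge0$ that is nondecreasing in $y$. Moreover:*

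*(a) $C(u)\le\mu$ for all $u\in P$.*

*(b) If $\Phi(y)\ge-\mathrm{OPT}$, then $y\in\frac98P$ and $\langle c((1+1/p)y),u\rangle\le24p\,\mathrm{OPT}$ for all $u\in P$. In this case a point $\mathrm{Repair}(y)\in P$ with $F(\mathrm{Repair}(y))\ge\Phi(y)$ can be computed without queries.*

In particular, $\Phi\le\mathrm{OPT}$ everywhere.

**Smoothing Along a Ray.** For $X>0$ and $t>0$, let $y=X/t$, let $g(y)$ be a supergradient of $G$, and put
$$\Psi(X,t)=t\,\Phi(y),\qquad \gamma=g(y)-c(y),\qquad \sigma=\Phi(y)-\langle\gamma,y\rangle.$$
The function $\Psi$ is concave, with supergradient $(\gamma,\sigma)$. Concavity of $\Phi$ gives
$$\langle\gamma,u\rangle+\sigma\ge\Phi(u)\quad\text{for all }u\ge0. \tag{2}$$
Taking $u=0$ shows that $\sigma\ge0$.

Let $s$ be exponential with rate $\kappa$. Its discretization is $\hat s=h\min\{\lfloor s/h\rfloor,q\}$, where $h=\zeta/(40\kappa)$ and $q=\lceil80L/\zeta\rceil$. For each of $\Psi,g,c,\gamma,\sigma$, a tilde denotes the expected value at $(X,t+s)$, and a hat denotes the expected value at $(X,t+\hat s)$. Hatted quantities are computed exactly in one round of $q+1$ queries. Those with a tilde appear only in the analysis.

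**Lemma 2.** *Let $w\ge\mu\mathbf 1$. Quantities without arguments are evaluated at $(X,t)$.*

*(a) If $X'\ge X$ and $t'\ge t$, then $\tilde g(X',t')\le e^{\kappa(t'-t)}\tilde g$.*

*(b) If $\hat g_j\le2w_j$, then $\tilde g_j\le3w_j$. If $\tilde g\le9w$ and $c(X/t)\le w$, then $\hat\gamma$ and $\tilde\gamma$ lie between $-w$ and $9w$, and $|\hat\gamma-\tilde\gamma|\le\zeta w$.*

*(c) Let $v>0$, and let primes denote evaluation at $(X+v,t+1)$. If $\tilde g\le9w$ and $c(y)\le w$ for some $y>(X+v)/t$, then*
$$\sum_j\frac{v_j}{w_j}(\tilde\gamma_j-\tilde\gamma'_j)^2\le11\big(\langle\tilde\gamma-\tilde\gamma',v\rangle+\tilde\sigma-\tilde\sigma'\big).$$

Part (c) replaces the usual Lipschitz gradient assumption. Its norm is defined by the velocity $v$ rather than by the position, and this is what permits acceleration.

**Accelerated Multiplicative Ascent.** Let $\bar N=N+\mathbb E\hat s$, and define prices $w(X)=\mu\mathbf 1+c((1+2\delta)X/N)$. A greedy warm-up first brings the gradient down to the scale of the prices. The main loop then updates a spending vector $b_t$ multiplicatively.

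---

**Algorithm 1** One Epoch of Accelerated Multiplicative Ascent

**Require:** $x\in P$.

1. Query $x/4$ and form $G$ and $C$.
2. Set $X\leftarrow(N-1)x+\bar x$, $A\leftarrow\mathcal N$ and $d\leftarrow\mu$.
3. Remove from $A$ every $j$ with $\hat g_j(X,N)\le2w_j(X)$. If $A\ne\emptyset$, set $X\leftarrow X+d\mathbf 1_A$ and $d\leftarrow(1+\delta)d$, and repeat this step.
4. Set $X_0=X$, $\hat\gamma_0=\hat\gamma(X_0,N)$, $w_0=w_1=w(X_0)$ and $b_1=\mu^2\mathbf 1$.
5. For $t=1,\dots,T$, compute
$$v_t=\frac{b_t}{w_t}\Big(1+4\alpha\frac{\hat\gamma_{t-1}}{w_t}\Big),\qquad X_t=X_{t-1}+v_t,\qquad \hat\gamma_t=\hat\gamma(X_t,N+t),$$
$$w_{t+1}=w(X_t),\qquad b_{t+1}=\frac{w_t}{w_{t+1}}\,b_t\,e^{\alpha\hat\gamma_t/w_t}+\mu^2\mathbf 1.$$
6. **Return** $\mathrm{Repair}(X_T/(\bar N+T))$.

---

**Theorem 1.** *Let $F$ be concave submodular and $0<\varepsilon\le1/2$. Starting from $\bar x$, run $\lceil8\delta^{-1}\ln(2/\varepsilon)\rceil$ epochs. The result is a point $x\in P$ with $F(x)\ge(1-\varepsilon)\mathrm{OPT}$. The algorithm uses $O(L^5/\varepsilon)$ rounds of $O(L^3/\sqrt\varepsilon)$ queries each, where $L=O(\log(nR/\varepsilon))$.*

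The queries of a round are collinear, and only a weighted average of their supergradients is used. For an explicit SCM, a round therefore needs just one product with the weight matrix and one with its transpose, plus scalar evaluations of the activations.

**Randomized Rounding.** Known rounding guarantees apply without change.

**Corollary 1.** *Let $f(S)=F(\mathbf 1_S)$, and suppose that the multilinear extension of $f$ is at least $\beta F$ on $[0,1]^n$. Under any matroid constraint, the expected ratio $(1-\varepsilon)\beta$ is attainable within the bounds of Theorem 1.*

*Proof.* Raise the output of Theorem 1 to a point of the base polytope. Randomized pipage rounding makes no queries and does not decrease the multilinear extension in expectation (Calinescu et al., 2011). □

For example, consider concave coverage, $f(S)=\sum_i\omega_i\varphi(|S\cap N_i|)$, with $\varphi$ interpolated linearly. Barman et al. (2021) prove the hypothesis with $\beta=\inf_{k\ge1}\mathbb E\varphi(\mathrm{Poi}(k))/\varphi(k)$. They also show that this ratio is NP-hard to improve when $\varphi(k)=o(k)$.

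## 4 Lower Bounds

Both bounds use the constraint $x\in[0,1]^n$, $x(\mathcal N)\le n/2$, and hold for all sufficiently small $\varepsilon$. They apply to randomized algorithms that return a $(1-\varepsilon)$-optimal point with probability at least $2/3$. The oracle returns the right partial derivatives, as in Lv et al. (2026). This vector is a supergradient, being the limit of supergradients at $x+\lambda\mathbf 1$ as $\lambda\downarrow0$.

### 4.1 Number of Rounds

**Theorem 2.** *For $n=O(\varepsilon^{-4})$ and $K=\lfloor1/(8\varepsilon)\rfloor$, every algorithm that makes at most $2^K$ queries needs at least $K$ rounds. This holds even when $F$ is the concave extension of a DSF with two layers of activations.*

The proof hides a chain of random sets, following the method of Nemirovski (1994). Li et al. (2020) use a related chain for submodular set functions.

### 4.2 Number of Queries

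**Theorem 3.** *For $n=\varepsilon^{-O(1)}$, every algorithm for concave submodular functions needs $\Omega(\varepsilon^{-6/5}/\log^{2/5}(1/\varepsilon))$ queries.*

The construction takes a maximum of many locally smoothed hard functions (Guzmán & Nemirovski, 2015) whose gradients are totally ordered. Submodularity is restored by adding curvature in the all-ones direction, an idea also used in symmetry gap constructions (Vondrák, 2013). If condition (1) is dropped, $\Omega(\varepsilon^{-2})$ rounds are necessary in the same setting, as noted at the end of Appendix E.

## References

- J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
- Z. Allen-Zhu and L. Orecchia. Nearly linear-time packing and covering LP solvers. *Math. Program.*, 2019.
- W. Bai, W. S. Noble, and J. Bilmes. Submodular maximization via gradient ascent: The case of deep submodular functions. *NeurIPS*, 2018.
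- S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
- J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.
- J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
- B. Dolhansky and J. Bilmes. Deep submodular functions: Definitions and learning. *NeurIPS*, 2016.
- J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
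- M. Fahrbach, M. Liaee, and M. Zadimoghaddam. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900, 2026.
- S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 1980.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- M. Herbster and M. Warmuth. Tracking the best expert. *Mach. Learn.*, 1998.
- M. Karimi, M. Lucic, H. Hassani, and A. Krause. Stochastic submodular maximization: The case of coverage functions. *NeurIPS*, 2017.
- W. Li, P. Liu, and J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. *STOC*, 2020.
- M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.
- Y. Lv, G. Wang, D. Xu, and R. Yang. Efficient submodular maximization for sums of concave over modular functions. 2026.
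- G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
- J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. *NeurIPS*, 2018.

## Appendix A: Proof of Theorem 1

Fix an epoch with input $x$. Let $\Delta=\mathrm{OPT}-F(x)$, and let $u$ maximize $F$ on $P$. Concavity and Lemma 1(a) give
$$\Phi(u)\ge\mathrm{OPT}-\Delta/2-\mu. \tag{3}$$
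For $0\le t\le T$, define $Z(X,t)=(\bar N+t)\mathrm{OPT}-\hat\Psi(X,N+t)$. With $y=X/(\bar N+t)$, Jensen's inequality gives
$$Z(X,t)\ge(\bar N+t)(\mathrm{OPT}-\Phi(y))\ge0. \tag{4}$$
We have $\bar N+t\le N+1/\kappa+T\le(1+2\delta)N$ and $(1+2\delta)^2\le1+1/p$. Hence, whenever $Z(X,t)\le2\bar N\,\mathrm{OPT}$, Lemma 1(b) yields
$$X/N\in2P\qquad\text{and}\qquad\langle w(X),u'\rangle\le25p\,\mathrm{OPT}\quad\text{for all }u'\in P. \tag{5}$$

**Warm-up.** Initially $X/N\in P$. Since $\sigma\ge0$,
$$\hat\Psi(X,N)\ge N\Phi(X/N)\ge(N-1)F(x)-N\mu.$$
In particular, (5) holds initially.

The inequality $d\le\delta X_j$ for $j\in A$ holds initially and is preserved by Step 3. Thus an update $X'=X+d\mathbf 1_A$ satisfies $\hat c(X',N)\le w(X)$. Let $A'$ and $d'\le2d$ be the next active set and increment. By concavity,
$$\hat\Psi(X',N)-\hat\Psi(X,N)\ge d\langle\hat\gamma(X',N),\mathbf 1_A\rangle\ge d'\langle w(X'),\mathbf 1_{A'}\rangle-d\langle w(X),\mathbf 1_A\rangle.$$
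These terms telescope, and the first subtracted term is at most $25pn\mu\,\mathrm{OPT}\le\mathrm{OPT}$. Every warm-up iterate therefore satisfies
$$Z(X,0)\le\bar N\Delta+(1/\kappa+3)\mathrm{OPT}. \tag{6}$$
By (5), its coordinates are at most $2NR$, so the warm-up ends after $O(L/\delta)$ rounds.

When $j$ leaves $A$, Lemma 2(b) gives $\tilde g_j\le3w_j$. Afterwards $\tilde g$ can only decrease and $w$ can only increase. Hence $\tilde g(X_0,N)\le3w_0$.

**The invariants.** A subscript $t$ on a smoothed quantity denotes evaluation at $(X_t,N+t)$. Put
$$z_t=b_t/w_t,\qquad r_t=\hat\gamma_t/w_t,\qquad r'_t=\hat\gamma_{t-1}/w_t,\qquad B_t=\langle b_t,\mathbf 1\rangle,$$
$$M_t=\langle\tilde\gamma_{t-1},z_t\rangle+\tilde\sigma_{t-1},\qquad V_t=B_t+100\alpha^2M_t,\qquad U_t=Z(X_t,t)+V_{t+1}/\alpha.$$
We prove by induction that, for $0\le t\le T$:

- **(I)** $\tilde g_t\le9w_t$, and $c(y)\le w_t$ for some $y>X_t/N$. If $t\ge1$, then also $z_t/2\le v_t\le2z_t$.
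- **(II)** $U_t\le\bar U:=(\bar N+\tfrac34T)\Delta+\tfrac18\varepsilon T\,\mathrm{OPT}$.

Invariant (I) makes $X_t$ increasing and $w_t$ nondecreasing. It also gives $M_{t+1}\ge-B_{t+1}$, so $V_{t+1}\ge B_{t+1}/2\ge0$. Since $\bar U\le2\bar N\,\mathrm{OPT}$, the two invariants imply (5) for $X_t$.

For $t=0$, (I) follows from the warm-up. By (5), $\tilde\sigma_0\le\mathrm{OPT}+\langle w_0,X_0/N\rangle\le51p\,\mathrm{OPT}$. Hence $V_1/\alpha\le27\,\mathrm{OPT}$, and (6) gives
$$U_0\le\bar N\Delta+\varepsilon T\,\mathrm{OPT}/100. \tag{7}$$
Now let $t\ge1$, and assume both invariants at all earlier times.

**Step 1: the iterates move slowly.** By Lemma 2(b), the entries of $r'_t$, and of $r_i$ for $i<t$, lie in $[-1,9]$. Thus $z_t/2\le v_t\le2z_t$. Moreover $z_1\le\mu\mathbf 1$, and for $1\le i<t$,
$$z_{i+1}\le e^{9\alpha}z_i+\mu\mathbf 1\le z_i+20\alpha v_i+\mu\mathbf 1.$$
Since $X_0\ge\mathbf 1/n$, it follows that
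$$v_t\le2T\mu\mathbf 1+40\alpha\sum_{i<t}v_i\le\delta X_{t-1}.$$
The point $y=(1+2\delta)X_{t-1}/N$ therefore has the property required in (I). Applying (5) to $X_{t-1}$ also shows that all entries of $w_t$, and of $b_t\le2w_tv_t$, are at most $1/\mu$.

**Step 2: the gradient stays bounded.** Suppose $\tilde g_{t,j}>9w_{t,j}$. By Lemma 2(a), the ratio $\tilde g_{i,j}/w_{i,j}$ grows by a factor of at most $e^\kappa$ per step. It therefore exceeds $9/e>3$ at every time $i\in[t-1/\kappa,t]$ with $i\ge0$. At time $0$ it is at most $3$, so $t>1/\kappa$.

By Lemma 2(b), $\hat g_{i,j}>2w_{i,j}$ and hence $r_{i,j}\ge1$ for $t-1/\kappa\le i<t$. Since $b_{i+1}w_{i+1}\ge b_iw_ie^{\alpha r_i}$, we obtain
$$b_{t,j}w_{t,j}\ge\mu^3e^{\alpha/\kappa}\ge\mu^{-3}.$$
This contradicts Step 1 and proves (I).

**Step 3: an energy inequality.** Let $\theta=w_t/w_{t+1}\le\mathbf 1$, and define the nonnegative quantities
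$$Q=\langle b_t,r_t^2+r_t'^2\rangle,\qquad E=\Big\langle b_t,\Big(\frac{\tilde\gamma_t-\tilde\gamma_{t-1}}{w_t}\Big)^2\Big\rangle,\qquad J=\langle b_te^{\alpha r_t},\mathbf 1-\theta\rangle.$$
The updates give
$$B_{t+1}=\langle b_t,e^{\alpha r_t}\rangle-J+n\mu^2,\qquad \langle\hat\gamma_t,v_t\rangle=\langle b_t,r_t+4\alpha r_tr_t'\rangle.$$
Lemma 2(b) gives $\langle b_t,(r_t-r_t')^2\rangle\le2E+8\zeta^2B_t$. Using $e^{\alpha r}\le1+\alpha r+\alpha^2r^2$ and $-4rr'=2(r-r')^2-2r^2-2r'^2$, we obtain
$$B_{t+1}-B_t\le\alpha\langle\hat\gamma_t,v_t\rangle-\alpha^2Q-J+4\alpha^2E+16\alpha^2\zeta^2B_t+n\mu^2. \tag{8}$$

To bound $E$, apply Lemma 2(c) with $w=w_t$ and $v=v_t\ge z_t/2$:
$$\begin{aligned}E/22&\le\langle\tilde\gamma_{t-1}-\tilde\gamma_t,v_t\rangle+\tilde\sigma_{t-1}-\tilde\sigma_t\\&=M_t-M_{t+1}+\langle\tilde\gamma_t,z_{t+1}-z_t\rangle+4\alpha\langle\tilde\gamma_{t-1}-\tilde\gamma_t,z_tr_t'\rangle.\end{aligned}$$
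The last term is at most $2\alpha(E+Q)$. For the preceding term, let $\tilde r=\tilde\gamma_t/w_t$. Its entries lie in $[-1,9]$, and $|\tilde r-r_t|\le\zeta\mathbf 1$. Thus
$$\begin{aligned}\langle\tilde\gamma_t,z_{t+1}-z_t\rangle&=\big\langle\tilde r,\ b_t(e^{\alpha r_t}-\mathbf 1)-(\mathbf 1-\theta^2)b_te^{\alpha r_t}+\mu^2\theta\big\rangle\\&\le3\alpha Q+\alpha\zeta^2B_t+2J+9n\mu^2.\end{aligned}$$
Since $\alpha\le10^{-3}$, rearranging gives
$$E\le25\big(M_t-M_{t+1}+5\alpha Q+2J+\alpha\zeta^2B_t+9n\mu^2\big).$$
Substitute this into (8). The resulting coefficients of $Q$ and $J$ are negative. Using $B_t\le2V_t$ and $\zeta^2=1/N$, we conclude that
$$V_{t+1}-V_t\le\alpha\langle\hat\gamma_t,v_t\rangle+\frac{V_t}{100N}+2n\mu^2. \tag{9}$$

**Step 4: summation.** Concavity of $\hat\Psi$ and (2) give
$$\hat\Psi_t-\hat\Psi_{t-1}\ge\langle\hat\gamma_t,v_t\rangle+\hat\sigma_t\ge\Phi(u)+\langle\hat\gamma_t,v_t-u\rangle.$$
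Combine this with (3), (9) and $V_t/\alpha\le U_{t-1}\le\bar U$:
$$U_t-U_{t-1}\le\frac\Delta2+\langle\hat\gamma_t,u\rangle+\frac{\bar U}{100N}+2\mu. \tag{10}$$
The same inequality holds at all earlier steps.

Let $\ell_i=\ln(b_i/\mu^2)\ge0$. The update of $b$ gives $\alpha r_i\le\ell_{i+1}-\ell_i+\ln(w_{i+1}/w_i)$. Multiplying by $w_i\le w_{i+1}$, we get
$$\alpha\hat\gamma_i\le w_{i+1}(\ell_{i+1}+\mathbf 1)-w_i(\ell_i+\mathbf 1).$$
Sum over $1\le i<t$ and add $\alpha\hat\gamma_t\le w_t$. Since $\ell_t\le3L\mathbf 1$ by Step 1, this gives $\alpha\sum_{i=1}^t\hat\gamma_i\le4Lw_t$. By (5),
$$\sum_{i=1}^t\langle\hat\gamma_i,u\rangle\le\frac{100Lp}{\alpha}\mathrm{OPT}\le\frac{\varepsilon T}{50}\mathrm{OPT}.$$
Summing (10) and using (7) now yields
$$U_t\le\Big(\bar N+\frac T2+\frac T{50}\Big)\Delta+\frac{\varepsilon T}{20}\mathrm{OPT}\le\bar U.$$
This proves (II).

**Conclusion.** Let $\Delta'$ be the gap of the returned point. By (4), (II) and Lemma 1(b),
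$$\Delta'\le\frac{\bar U}{\bar N+T}=(1-\beta)\Delta+\beta\,\frac{\varepsilon\,\mathrm{OPT}}2,\qquad\beta=\frac T{4(\bar N+T)}\ge\frac\delta8.$$
After the stated $O(L^2)$ epochs, the gap is at most $\varepsilon\,\mathrm{OPT}$. Each epoch takes $O(L^3/\varepsilon)$ rounds of at most $q+1=O(L^3/\sqrt\varepsilon)$ queries. □

## Appendix B: Proof of Lemma 1

Let $z\le z'$, and let $S$ and $S'$ attain $\operatorname{ex}(z)$ and $\operatorname{ex}(z')$. Then
$$z'(S\setminus S')\ge z(S\setminus S')\ge\rho(S)-\rho(S\cap S')\ge\rho(S\cup S')-\rho(S'),$$
so $S\cup S'$ attains $\operatorname{ex}(z')$. Hence there is a largest maximizer $S(z)$, and it is nondecreasing in $z$. Its indicator is a subgradient of the convex function $\operatorname{ex}$. We take $c=c_1+c_2$, where
$$c_1(y)=\frac12\int_0^\Gamma\mathbf 1_{S(z^\theta(y))}\,d\theta,\qquad c_2(y)=\mu^2\int_0^\infty\mathbf 1_{S(y/\lambda)}\lambda^{p-2}d\lambda.$$

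**Part (a).** If $u\in P$, then $z^\theta(u)\in P$, so $C_1(u)=0$. Also $C_2(u)\le\mu^2R\int_0^1\lambda^{p-2}d\lambda\le\mu$, and $C_2(0)=0$.

**Part (b).** Let $\nu=\max_{S\ne\emptyset}y(S)/\rho(S)$. Concavity gives $G(y)\le\max\{1,\nu\}\mathrm{OPT}$. Since $\operatorname{ex}(y/\lambda)\ge\nu/\lambda-1$ for $\lambda\le\nu$,
$$C_2(y)\ge\frac{\mu^2\nu^p}{p(p-1)}\ge\mu^3\nu^p.$$
If $\nu>9/8$, this is at least $\nu/\mu$, which forces $\Phi(y)<-\mathrm{OPT}$. Hence $y\in\frac98P$ and $C_2(y)\le G(y)+\mathrm{OPT}\le3\,\mathrm{OPT}$.

Let $y'=(1+1/p)y\in\frac54P$ and $S_\theta=S(z^\theta(y'))$. Then
$$\rho(S_\theta)\le z^\theta(y')(S_\theta)\le\tfrac78\rho(S_\theta)+\tfrac14x(\{a>\theta\}).$$
For $u\in P$, it follows that
$$\langle c_1(y'),u\rangle\le\frac12\int_0^\Gamma\rho(S_\theta)\,d\theta\le\langle a,x\rangle\le4F(x/4)\le4\,\mathrm{OPT}.$$
The function $C_2$ is convex and homogeneous of degree $p$, so
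$$\tfrac1p\langle c_2(y'),u\rangle\le C_2(y'+u/p)\le(1+2/p)^p\max\{C_2(y),C_2(u)\}\le23\,\mathrm{OPT}.$$
Together these give the bound $24p\,\mathrm{OPT}$.

To repair $y$, start from $y/2+x/4\in P$. In order of decreasing $a_j$, raise coordinate $j$ as far as possible within $P$, but by at most $x_j/4$. Call the result $x'$, and let $d=(x+y)/2-x'\ge0$.

Once the coordinates with $a_j>\theta$ have been processed, the current vector is maximal in $P$ below $z^\theta(y)$. Every maximal vector of $P$ below a vector $z\ge0$ has coordinate sum $z(\mathcal N)-\operatorname{ex}(z)$ (Edmonds, 1970). Thus $d(\{a>\theta\})=\operatorname{ex}(z^\theta(y))$, and integration gives $\langle a,d\rangle=C_1(y)$. Since $x'\ge x/4$, condition (1) yields
$$G(y)-F(x')\le F(x/4+d)-F(x/4)\le\langle a,d\rangle=C_1(y).$$
Hence $F(x')\ge\Phi(y)$. □

## Appendix C: Proof of Lemma 2

Both $G$ and $-C$ are concave and satisfy (1), the latter because $c$ is nondecreasing. For $0<y<y'$ and small $\eta>0$, any choice of supergradients satisfies
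$$\eta\,g_j(y)\ge G(y+\eta e_j)-G(y)\ge G(y')-G(y'-\eta e_j)\ge\eta\,g_j(y').$$
Thus, at distinct points of a positive ray, the intervals of possible values of $g_j$ have disjoint interiors. It follows that $G$ is differentiable at all but countably many points of the ray. The same holds for $C$. In particular, quantities with a tilde do not depend on the choice of supergradients.

**Part (a).** By (1), $\tilde g$ is nonincreasing in $X$. The dependence on $t$ follows from $g\ge0$ and
$$\tilde g(X,t)=\int_t^\infty\kappa e^{-\kappa(\tau-t)}g(X/\tau)\,d\tau. \tag{11}$$

**Part (b).** The vector $g(X/(t+s))$ is nondecreasing in $s$. The integer $I=\lfloor s/h\rfloor$ satisfies $\Pr[I=i]=e^{\kappa h}\Pr[I=i+1]$ and $\Pr[I\ge q]\le\mu^2$. Since $\hat s\le s\le h(I+1)$,
$$\hat g\le\tilde g\le e^{\kappa h}(\hat g+\Gamma\mu^2\mathbf 1)\le(1+\zeta/20)\hat g+\zeta w/10.$$
This proves the first claim.

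Now suppose $c(X/t)\le w$. Then $c_j(X/(t+s))$ is nonincreasing in $s$, with values in $[0,w_j]$. Any fixed threshold lies in $[\hat s,s]$ with probability at most $\kappa h+\mu^2$. Integrating over the level sets of $c_j$ gives $0\le\hat c-\tilde c\le\zeta w/10$. The remaining claims follow.

**Part (c).** First assume that $G$ and $C$ are smooth, and allow the weaker hypothesis $\tilde g\le9.5w$. Let $\mathcal M\succeq0$ be the average of $-\nabla^2\tilde\Psi$ over the segment from $(X,t)$ to $(X+v,t+1)$. By (1), its upper-left $n\times n$ block $H$ has nonnegative entries. For $d=(v,1)$,
$$\mathcal Md=(\tilde\gamma-\tilde\gamma',\ \tilde\sigma-\tilde\sigma').$$
The claimed right-hand side is therefore $11\,d^\top\mathcal Md$.

Differentiating the analogue of (11) for $\gamma$, and using (a), gives
$$\partial_t\tilde\gamma=\kappa(\tilde\gamma-\gamma)\le\kappa(9.5e^\kappa+1)w\le w/2$$
throughout the segment. The vector $Hv$ equals $\tilde\gamma-\tilde\gamma'$ plus the average of $\partial_t\tilde\gamma$. Hence $Hv\le9.5w+w+w/2=11w$. Since $H$ is symmetric with nonnegative entries, every vector $\xi$ satisfies
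$$\xi^\top H\xi\le\sum_{i,j}H_{ij}\,\frac12\Big(\frac{v_j}{v_i}\xi_i^2+\frac{v_i}{v_j}\xi_j^2\Big)\le11\sum_j\frac{w_j}{v_j}\xi_j^2.$$
Take $\xi=v(\tilde\gamma-\tilde\gamma')/w$, and let $W$ be the claimed left-hand side. The Cauchy–Schwarz inequality gives
$$W^2=\big((\xi,0)^\top\mathcal Md\big)^2\le(\xi^\top H\xi)(d^\top\mathcal Md)\le11\,W\,d^\top\mathcal Md.$$

In general, average $G$ and $C$ over shifts drawn from a smooth density supported in $(0,\eta)^n$. This preserves concavity of $G$, convexity of $C$, monotonicity and (1). As $\eta\to0$, the gradients converge at every point of differentiability, so all quantities with a tilde converge by bounded convergence. For small $\eta$, we have $\tilde g\le9.5w$, and the smoothed cost gradient is at most $w$ at all points below $(X+v)/t$. The smooth case applies, and we pass to the limit. □

## Appendix D: Proof of Theorem 2

Notation in Appendices D and E is independent of Section 3. In both, it suffices to analyze deterministic algorithms on a random instance. We extend each instance by $F(x\wedge\mathbf 1)$, so we may assume that queries lie in the cube.

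Let $d=256K^3$ and $\beta=1/(8K)$. The ground set has $K$ blocks, each consisting of $d$ pairs. In block $i$, choose one element of each pair independently and uniformly to form $A_i$. The other elements form $\bar A_i$. Put
$$a_i=x(A_i)/d,\qquad\bar a_i=x(\bar A_i)/d,\qquad y_i=a_i-\bar a_i,$$
with $a_0=1$ and $\bar a_0=0$. For $m_i=\bar a_{i-1}+a_i$ and $m_i'=a_{i-1}+\bar a_i$, define
$$F_i=\min\big\{2,\ m_i+\min\{1+\beta,m_i'\}\big\},\qquad F=\sum_{i=1}^KF_i-1+\min\{1,a_K+\bar a_K\}.$$
Since $F_1-1=\min\{1,a_1+\min\{\beta,\bar a_1\}\}$, this is a two-layer DSF. The feasible set $\bigcup_iA_i$ has value $2K$.

Every feasible $x$ satisfies $\sum_im_i\le K-\bar a_K$. Using $F_i\le m_i+1+\beta$ and $\min\{1,z\}\le(1+z)/2$, we get
$$F(x)\le2K-\tfrac12+K\beta+y_K/2.$$
If $|y_K|<\beta$, this is less than $2K-\frac14\le(1-\varepsilon)2K$.

Next, suppose $l\ge2$ and $|y_{l-1}|,|y_l|<\beta$. Then $m_l'-m_l<2\beta$, so
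$$\min\{2,m_l+m_l'\}\le1+(m_l+m_l')/2<m_l+1+\beta.$$
Near $x$, we therefore have $F_l=\min\{2,m_l+m_l'\}$. This expression does not depend on the random sets.

Consider an algorithm with $K-1$ rounds, and treat its output as a query in round $K$. Simulate it by answering round $i$ with this expression in place of $F_l$, for every $l>i$. The simulated queries of round $i$ then depend only on $A_1,\dots,A_{i-1}$. By Hoeffding's inequality, such a query has $|y_l|\ge\beta$, for a given $l\ge i$, with probability at most $2e^{-d\beta^2/2}=2e^{-2K}$.

The probability that this ever happens is at most $2K(2^K+1)e^{-2K}<1/3$. Otherwise, the simulated and real runs coincide, and the output has $|y_K|<\beta$. □

## Appendix E: Proof of Theorem 3

For a large integer $q$, set
$$r=\lceil4\ln q\rceil,\qquad p=\Big\lfloor\frac{q^2}{2r}\Big\rfloor,\qquad M=\frac1{16q},\qquad\eta=\frac M{46\sqrt{pq}},\qquad d=q^{11}.$$

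**A local smoothing of the maximum.** Let $\chi(z)=\max\{0,1+p(z-1)\}^r$. For $\ell=(\ell_0,\dots,\ell_p)$ with $\ell_0>0$, define $\phi(\ell)>0$ by
$$\sum_{k=0}^p\chi(\ell_k/\phi)=1.$$
As the gauge of a convex set, $\phi$ is convex. It is $C^2$ by the implicit function theorem, and $\phi\ge\max_k\ell_k$. An entry smaller than $(1-1/p)\max_k\ell_k$ can be deleted without changing $\phi$ near $\ell$.

Write $z_k=\ell_k/\phi$, $u_k=\chi(z_k)^{1/r}$ and $D=\sum_kz_k\chi'(z_k)$. Implicit differentiation in a direction $v$ gives
$$\phi'=\frac{\sum_k\chi'(z_k)v_k}D,\qquad\phi''=\frac{\sum_k\chi''(z_k)(v_k-z_k\phi')^2}{\phi D}.$$
Only indices with $z_k\in[1/2,1]$ contribute. Since $\sum_ku_k^r=1$, we have $D\ge rp/2$. Hölder's inequality gives $\sum_ku_k^{r-2}\le(p+1)^{2/r}\le e$. Hence
$$|\phi'|\le2\|v\|_\infty,\qquad\phi''\le50rp\,\|v\|_\infty^2/\phi. \tag{12}$$

**The instance.** The ground set consists of $d$ pairs $(l,+),(l,-)$. Choose independent uniform signs $\xi_{ikl}$ for $i\le q$, $k\le p$ and $l\le d$. Put
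$$t(x)=\frac{x(\mathcal N)}d-1,\qquad y_{ik}(x)=\frac1d\sum_l\xi_{ikl}(x_{l,+}-x_{l,-}).$$
With $b_k=3\eta(1+2/p)^{p-k}\in[3\eta,23\eta]$, define
$$\phi_i=\phi(\eta,\ b_1-My_{i1},\dots,b_p-My_{ip}),\qquad f_i=\phi_i+4Mi\,t,\qquad f=\max_{i\le q}f_i.$$
By (12),
$$0\le\nabla f_1\le\dots\le\nabla f_q\le\mathbf 1/(2d). \tag{13}$$
By (12) and Cauchy–Schwarz, every entry of $\nabla^2f_i$ is at least $-50rpM^2/(d^2\phi_i)\ge-1/(10d^2\phi_i)$. Finally, let
$$H(f,t)=\max_{|\sigma|\le1}\Big\{\sigma t+\frac{1-\sigma^2}2f\Big\}=\begin{cases}(f^2+t^2)/(2f),&f>|t|,\\|t|,&\text{otherwise,}\end{cases}$$
and set $F=2+t-H(f,t)$.

**The function $F$ is concave submodular.** The function $H$ is convex and nondecreasing in $f$, so $F$ is concave. By (13), the partial derivatives of $H(f,t)$ with respect to $x$ are at most $1/d$, so $F$ is nondecreasing. Also $F(0)=0$.

Condition (1) is preserved under limits. We may therefore check it with $f$ replaced by $f_\lambda=\lambda^{-1}\ln\sum_ie^{\lambda f_i}$, for all $\lambda\ge4q/\eta$. With $\pi_i=e^{\lambda(f_i-f_\lambda)}$,
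$$\nabla^2f_\lambda=\sum_i\pi_i\nabla^2f_i+\frac\lambda2\sum_{i,j}\pi_i\pi_j(\nabla f_i-\nabla f_j)(\nabla f_i-\nabla f_j)^\top.$$
The second sum has nonnegative entries by (13).

Consider a point where $f_\lambda>|t|$. If $f_i\ge\frac34f_\lambda$, then $\phi_i\ge f_\lambda/2$. Otherwise $\pi_i\le e^{-\lambda f_\lambda/4}\le4/(\lambda f_\lambda)$, while $\phi_i\ge\eta$. Hence $\sum_i\pi_i/\phi_i\le3/f_\lambda$. At such a point, the Hessian of $x\mapsto H(f_\lambda,t)$ is
$$\frac1{f_\lambda}\Big(\nabla t-\frac t{f_\lambda}\nabla f_\lambda\Big)\Big(\nabla t-\frac t{f_\lambda}\nabla f_\lambda\Big)^\top+\frac12\Big(1-\frac{t^2}{f_\lambda^2}\Big)\nabla^2f_\lambda.$$
Its entries are at least $(\frac14-\frac3{20})/(d^2f_\lambda)>0$.

On the remaining set we have $t\ne0$, and the gradient equals $\operatorname{sign}(t)\mathbf 1/d$, which is locally constant on that set. The gradient is locally Lipschitz everywhere. It is therefore nondecreasing along every nonnegative direction, which proves (1).

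**The gap.** Let $x^*$ select $(l,+)$ if $\sum_{i,k}\xi_{ikl}\ge0$, and $(l,-)$ otherwise. By symmetry and Khintchine's inequality, $\mathbb Ey_{ik}(x^*)\ge1/\sqrt{3pq}$. By Hoeffding's inequality, with probability $1-o(1)$ all pairs $(i,k)$ satisfy $My_{ik}(x^*)\ge M/(2\sqrt{pq})=23\eta$. Then $t=0$ and all $\phi_i=\eta$ at $x^*$, so $F(x^*)=2-\eta/2$.

Call $(i,k)$ *quiet* at $x$ if $M|y_{ik}(x)|\le\eta/(2p)$. A feasible $x$ has $t\le0$. If some $(i,k)$ is quiet there, then $\phi_i\ge2\eta$ and
$$F(x)\le2+t-f_i/2\le2-\phi_i/2\le2-\eta<(1-\eta/4)(2-\eta/2). \tag{14}$$

**Each query reveals one sign vector.** Consider an algorithm that makes $Q<pq$ queries. The *label* of a query is the largest $i$ that maximizes $f_i$. By (13), the value and right partial derivatives of $F$ are unchanged if $f$ is replaced by this $f_i$.

For each fixed sequence $(i_1,\dots,i_Q)\in\{1,\dots,q\}^Q$, define a simulated run as follows. Let $k_m$ be the number of occurrences of $i_m$ among $i_1,\dots,i_m$. Answer query $m$ using $f_{i_m}$ in place of $f$, with all entries $k>k_m$ deleted. Call $(i_m,k_m)$ *revealed* from then on. The algorithm is extended arbitrarily to inconsistent answers.

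In this run, each query and the output depend only on the signs of previously revealed pairs. By Hoeffding's inequality, a given unrevealed pair fails to be quiet at such a point with probability at most
$$2\exp\!\big(-d/(2\cdot92^2p^3q)\big)=e^{-\Omega(q^4)}.$$
There are $q^Q\le e^{q^3}$ sequences. With probability $1-o(1)$, all unrevealed pairs are therefore quiet at every point of every simulated run.

Assume this event, and consider the simulation for the true sequence of labels. Suppose it agrees with the real run before query $m$. Then all pairs $(i_m,k)$ with $k\ge k_m$ are quiet at that query. For $k>k_m$,
$$b_k+\frac\eta{2p}<\Big(1-\frac1p\Big)\Big(b_{k_m}-\frac\eta{2p}\Big),$$
so deleting these entries does not change the answer. By induction, the two runs coincide.

Since $Q<pq$, some pair is unrevealed at the output, and (14) applies. Thus accuracy $\varepsilon\le\eta/4$ requires $pq$ queries. Since $\eta=\Theta(q^{-5/2}\sqrt{\log q})$ and $pq=\Theta(q^3/\log q)$, the theorem follows. □

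**Remark.** Without (1), Nemirovski's construction applies directly. Take $K$ independent forms $y_1,\dots,y_K$ as above, with $d=K^5$, and set
$$F=1+t+\min_k(y_k+k\beta),\qquad\beta=K^{-3/2}/8.$$
This function is nonnegative, nondecreasing and concave. With high probability, the majority point has value at least $1+K^{-1/2}/2$. Repeating the simulation of Appendix D with threshold $\beta/2$ shows that fewer than $K$ rounds, with at most $2^K$ queries, give value at most $1+K^{-1/2}/4$. Hence $\Omega(\varepsilon^{-2})$ rounds are necessary.
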